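\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Shrink}{\texttt{Shrink}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}

\title{Beyond Covariance: Frequent Directions for\\ Tensors, Losses and Shallow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Frequent Directions sketch preserves every directional second moment of a data set in the unit ball up to error $\eps$ using $1/\eps$ vectors, in any dimension. For higher moments, generalized linear losses and shallow networks, the best dimension-free bound has been the $1/\eps^2$ of random sampling, known as the Maurey--Barron rate. We determine when this rate can be improved. For averages of functions $\phi(\ip{x}{w})$ over the unit ball, with $\phi$ smooth, an exponent below $2$ is possible exactly when $\phi$ is real-analytic, and the optimal exponent $1$ exactly when $\phi$ extends analytically to the complex unit disc, apart from singularities at the endpoints $\pm1$. Thus $O(1/\eps)$ vectors suffice for moment tensors of every order, while the logistic loss has a sharp transition at weight norm $\pi$. We attain these exponents in one pass, with a deterministic sketch based on a new shrinking step and with a randomized sketch that runs in polynomial time. The lower bounds hold for arbitrary data structures.
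\end{abstract}

\section{Introduction}

Many objects in machine learning are averages of functions of an inner product,
\begin{equation}\label{eq:F}
F(w)=\frac1n\sum_{i=1}^n y_i\,\phi(\ip{x_i}{w}),\qquad \|x_i\|\le1,\quad |y_i|\le 1,\quad \|w\|\le 1 .
\end{equation}
With $\phi(t)=t^p$ this is the $p$-th moment tensor of the data. With a loss $\phi$ it is the empirical risk of a linear predictor $w$. With an activation $\phi$ it is a shallow network evaluated at the input $w$. In each case we would like to replace the $n$ vectors by $m\ll n$ vectors and keep $F(w)$ accurate for all $w$ at once.

Random sampling gives error $O(1/\sqrt m)$ in every dimension $d$ \cite{pisier,barron,ysw}. The known improvements depend on the dimension. Discrepancy theory gives $\sqrt d/m$ for suitable analytic $\phi$ \cite{kl}, and finite smoothness gives $m^{-1/2-\Theta(1/d)}$ \cite{makovoz,siegelxu}. Neither gains anything once $d\ge m$.

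The quadratic case is an exception. For $\phi(t)=t^2$ and $y_i=1$, the Frequent Directions (FD) sketch has error $1/m$ in every dimension, deterministically and in one pass \cite{liberty,glpw}. However, FD relies on the eigendecomposition, which has no counterpart even for $t^3$. For which $\phi$ does a dimension-free rate better than $1/\sqrt m$ exist? To our knowledge, no example beyond quadratics was known. We show that the answer is determined by the complex singularities of $\phi$.

\begin{itemize}
\item We give a shrinking step that needs no eigenvectors. It yields \textbf{error $O(1/m)$ for moment tensors, with a constant independent of dimension and order}, and the rate $1/m$ whenever $\phi$ has an absolutely summable Taylor series (Sec.~\ref{sec:offline}). \textbf{Every real-analytic activation beats the Maurey--Barron exponent}, by an explicit amount (Sec.~\ref{sec:lens}).
\item The same rates hold \textbf{in one pass over an arbitrary stream}, up to logarithmic factors. One algorithm is deterministic. The other is randomized and takes polynomial time (Sec.~\ref{sec:stream}).
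\item \textbf{Analyticity is necessary.} A single non-analytic point in $(-1,1)$ rules out every exponent above $1/2$, even for $\phi\in C^\infty$. A complex singularity inside the unit disc rules out the exponent $1$ (Sec.~\ref{sec:lower}).
\end{itemize}

\section{Setting and Definitions}\label{sec:setting}

\paragraph{Ridge Averages.}
Let $\B$ be the closed Euclidean unit ball of $\R^d$ and $\|\cdot\|_\infty$ the supremum norm on $\B$. Throughout, $\phi:[-1,1]\to\R$ is not affine and has an $H$-Lipschitz derivative. We take $\phi(0)=0$, since a constant term costs one stored number. Other norm bounds are absorbed in $\phi$: an activation $\sigma$ with weights of norm at most $R$ corresponds to $\phi(t)=\sigma(Rt)-\sigma(0)$. Let $\cF_d(\phi)$ consist of the functions
\[
F(w)=\E\big[y\,\phi(\ip xw)\big],
\]
where $(x,y)$ has any distribution on $\B\times[-1,1]$. This includes \eqref{eq:F}.

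\paragraph{Width and Memory.}
A \emph{ridge sum of width $m$} is a function $G(w)=\sum_{j=1}^m g_j(\ip{v_j}{w})$ with arbitrary univariate $g_j$. The dimension-free error and its exponent are
\[
E_m(\phi)=\sup_d\ \sup_{F\in\cF_d(\phi)}\ \inf_{G\text{ of width }m}\|F-G\|_\infty,
\qquad
\alpha(\phi)=\sup\{\alpha: E_m(\phi)=O(m^{-\alpha})\}.
\]
We also consider arbitrary data structures. A \emph{sketch with error $\eps$} encodes each data set as a bit string, from which a decoder produces $\hat F$ with $\|F-\hat F\|_\infty\le\eps$ with probability at least $2/3$. Shared randomness is free. Let $\bar E_m(\phi)$ be the infimum of the errors achievable with $md$ bits in some dimension $d\ge256m$, and define $\bar\alpha(\phi)$ from $\bar E_m$ as above. A lower bound on $\bar E_m$ therefore holds in every dimension $d\ge 256m$.

\paragraph{Surrogates.}
A \emph{surrogate} is a real power series $Q(t)=\sum_{p\ge1}a_pt^p$ for which
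\[
\gamma=\sum_p|a_p|\qquad\text{and}\qquad \delta=\text{the Lipschitz constant of $\phi-Q$ on $[-1,1]$}
\]
are finite. Our upper bounds are stated in terms of
\[
\Delta_m(Q)=\frac{\gamma}{m}+\frac{\delta}{\sqrt m}.
\]
Let $\cH=\bigoplus_p(\R^d)^{\otimes p}$ and $\psi(x)=\big(\sqrt{|a_p|/\gamma}\;x^{\otimes p}\big)_p$, with $\psi=0$ if $Q=0$. On $\B$, the map $\psi$ is continuous and $\|\psi\|\le1$. Let $J$ multiply the $p$-th component by $\sgn a_p$, and put $Q^+(t)=\sum_p|a_p|t^p$. Then
\[
Q(\ip xw)=\gamma\ip{J\psi(x)}{\psi(w)},\qquad Q^+(\ip vw)=\gamma\ip{\psi(v)}{\psi(w)} .
\]
For a list $S$ of pairs $(x,y)$, let $F_S(w)$, $f_S$ and $e_S(w)$ be the averages over $S$ of $y\phi(\ip xw)$, $yJ\psi(x)$ and $y\,(\phi-Q)(\ip xw)$. They satisfy
\begin{equation}\label{eq:split}
F_S(w)=\gamma\ip{f_S}{\psi(w)}+e_S(w).
\end{equation}
For $h\in\cH$ write $\|h\|_\vee=\max_{w\in\B}|\ip h{\psi(w)}|$. When $Q(t)=t^p$, this is the spectral norm of a symmetric tensor.

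\paragraph{The Shrinking Step.}
FD keeps the leading eigenvectors of a matrix and lowers their eigenvalues by a common amount $\rho$. Its error is $\rho$, and it pays for this error with a drop in the trace. Alg.~\ref{alg:shrink} expresses such a step as a penalized fit, which makes sense for any $\psi$.

\begin{algorithm}[h]
\caption{Shrinking step (\Shrink)}\label{alg:shrink}
\begin{algorithmic}[1]
\STATE Input: $h\in\cH$, size $m$.
\STATE Choose $b\in\R^m$ and $v_1,\dots,v_m\in\B$ minimizing $\big\|h-\sum_jb_j\psi(v_j)\big\|^2+\frac1m\|b\|_1^2$.
\STATE Return $c=\sum_jb_j\psi(v_j)$, stored as the pairs $(b_j,v_j)$, and the shrinkage $\rho=\|b\|_1/m$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:shrink}
The output of Alg.~\ref{alg:shrink} satisfies
\[
\|h-c\|_\vee\le3\rho\qquad\text{and}\qquad \|c\|^2+2m\rho^2\le\|h\|^2 .
\]
If $h=\E[y\psi(x)]$ for a distribution on $\B\times[-1,1]$, then also $\|b\|_1\le\sqrt2$.
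\end{lemma}
\begin{proof}
Deferred to Sec.~\ref{app:shrink}.
\end{proof}

\section{Related Work}

\subsection{Approximation by Shallow Networks}

The rate $1/\sqrt m$ goes back to Maurey \cite{pisier}, Jones \cite{jones} and Barron \cite{barron}; see \cite{ysw} for the uniform norm. For threshold and $\mathrm{ReLU}^k$ units it improves to $m^{-1/2-(2k+1)/(2d)}$ \cite{makovoz,siegelxu,siegel}. Analytic targets admit rates of the form $\exp(-cm^{1/d})$ \cite{mhaskar}. All of these improvements are for fixed $d$. We take the worst $d$ for each $m$.

\subsection{Sketches and Coresets}

FD was introduced by Liberty \cite{liberty}, and its space bound was shown to be optimal in \cite{glpw}. It has been applied to ridge regression \cite{shi} and to tensors of low tubal rank \cite{yi}, but in both cases the preserved quantities are quadratic. The closest work to ours is that of Karnin and Liberty \cite{kl}. They expand $\phi$ in a Taylor series, bound the discrepancy of tensor powers, and obtain coresets of size $O(\sqrt d/\eps)$, together with streaming versions. Phillips and Tai \cite{pt} prove comparable bounds for kernel densities, and show that subsets of the data cannot do much better. Our summaries use vectors that are not data points. Tbl.~\ref{tbl:compare} compares the rates.

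For tensors, greedy deflation gives spectral error $\eps$ with rank $1/\eps^2$ when the Frobenius norm is at most one \cite{dkkv}. Erg\"ur, Rebollo Bueno and Valettas \cite{erv} give bounds in terms of the Frobenius and nuclear norms, again quadratic in $1/\eps$.

\begin{table}[h]
\centering
\caption{Uniform error with $m$ vectors in $\R^d$. Constants depending on $\phi$ and logarithmic factors are hidden. The lens $\cL_\beta$ is defined in Sec.~\ref{sec:lens}.}\label{tbl:compare}
\smallskip
\begin{tabular}{lll}
\toprule
Reference & Condition on $\phi$ & Error\\
\midrule
Sampling \cite{barron,ysw} & Lipschitz & $1/\sqrt m$\\
Discrepancy \cite{kl} & rapidly convergent Taylor series & $\sqrt d/m$\\
FD \cite{liberty,glpw} & $\phi(t)=t^2$ & $1/m$\\
This paper & absolutely summable Taylor series & $1/m$\\
This paper & analytic near $\cL_\beta$ & $m^{-1/2-\beta/\pi}$\\
\bottomrule
\end{tabular}
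\end{table}

\subsection{Related Techniques}

The fact that a sparse least-squares fit can have residual correlations much smaller than its residual norm underlies the duality gap bounds for Frank--Wolfe \cite{clarkson,jaggi} and the analysis of greedy kernel interpolation \cite{wsh}. Indeed, the offline rate for tensors can also be obtained by following Maurey's sampling with the deflation of \cite{dkkv}. Lem.~\ref{lem:shrink} additionally charges the error to a decrease of the norm, which lets us amortize it over a stream. Approximating a sigmoid by a series with small coefficients appears in \cite{sss}, and emulating polynomials by finite differences of an activation is classical \cite{pinkus}.

Our deterministic sketch uses the usual merge-and-halve tree \cite{kl}. Our randomized sketch applies a recursive tensor sketch, as in \cite{ahle}, to the residual of a sample. Correcting a rough estimate in this way also turns $1/\eps^2$ into $1/\eps$ in trace estimation \cite{hutch} and in distributed estimation \cite{gopalan}. Kernel eigenvalues were used to prove lower bounds for zonoids \cite{blm} and for $\ell_p$ subspace sketches \cite{lww}. We combine eigenvalue bounds from all dimensions to construct an analytic continuation of $\phi$.

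\section{Algorithms and Main Theorems}

All our upper bounds use a sample together with a correction. In the decomposition \eqref{eq:split}, a sample of size $m$ has error $O(\delta/\sqrt m)$ on the second term. On the first term it leaves a residual of Hilbert norm $1/\sqrt m$. We only need to correct this residual in the weaker norm $\|\cdot\|_\vee$, where Lem.~\ref{lem:shrink} gains a second factor $1/\sqrt m$.

\subsection{Moment Tensors and Power Series}\label{sec:offline}

\begin{theorem}\label{thm:offline}
For every surrogate $Q$, every $F\in\cF_d(\phi)$ and every $m\ge1$, there are a list $S$ of $m$ pairs, vectors $v_j\in\B$ and reals $b_j$ with
\[
\sup_{w\in\B}\Big|F(w)-F_S(w)-\sum_{j=1}^mb_jQ^+(\ip{v_j}w)\Big|\le4\Delta_m(Q).
\]
In particular $E_{2m}(\phi)\le4\Delta_m(Q)$. If $\phi(t)=\sum_pa_pt^p$ on $[-1,1]$ with all $a_p\ge0$, there are $v_j\in\B$ and $b\in\R^m$ with $\|b\|_1\le\sqrt2$ and
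\[
\sup_{w\in\B}\Big|F(w)-\sum_{j=1}^mb_j\phi(\ip{v_j}w)\Big|\le\frac{3\sqrt2\,\phi(1)}m .
\]
\end{theorem}
\begin{proof}
Deferred to Sec.~\ref{app:offline}.
\end{proof}

For a symmetric tensor $T$ of order $p$, the nuclear norm $\|T\|_*$ is the least $\sum_i|\lambda_i|$ over decompositions $T=\sum_i\lambda_ix_i^{\otimes p}$ with unit vectors $x_i$. The case $\phi(t)=t^p$ reads as follows.

\begin{corollary}\label{cor:tensor}
For every real symmetric tensor $T$, of any order $p\ge2$ and any dimension, and every $m\ge 1$, there is a tensor $T_m$ of symmetric rank at most $m$ with
\[
\max_{w\in\B}|\ip{T-T_m}{w^{\otimes p}}|\le\frac{3\sqrt2\,\|T\|_*}{m},\qquad \|T_m\|_*\le\sqrt2\,\|T\|_* .
\]
\end{corollary}

\subsection{Analytic Activations}\label{sec:lens}

When the Taylor series of $\phi$ diverges, we balance the two terms of $\Delta_m$. For $0<\beta\le\pi/2$, let the \emph{lens} $\cL_\beta$ be the closure of $\{\tanh(u/2):|\Imag u|\le\beta\}$. It is bounded by the two circular arcs from $-1$ to $1$ through $\pm i\tan(\beta/2)$. It shrinks to $[-1,1]$ as $\beta\to0$, and $\cL_{\pi/2}$ is the closed unit disc.

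\begin{theorem}\label{thm:lens}
Suppose $\phi$ extends holomorphically to a neighborhood of $\cL_\beta$. For every $m\ge2$ there is a polynomial surrogate $Q$ of degree $O(\log m)$ with
\[
\Delta_m(Q)=O\big(m^{-1/2-\beta/\pi}\log m\big).
\]
Moreover, every $F\in\cF_d(\phi)$ is uniformly within $O(m^{-1/2-\beta/\pi}\log m)$ of a linear combination of $O(m\log m)$ neurons of the form $\phi(\theta+\ip vw)$. The constants depend only on $\phi$ and $\beta$.
\end{theorem}
\begin{proof}
Deferred to Sec.~\ref{app:lens}.
\end{proof}

\subsection{One-Pass Sketches}\label{sec:stream}

Alg.~\ref{alg:det} keeps summaries of blocks of the stream. A \emph{summary} $(S,c)$ of level $j$ stands for $m2^j$ items. It consists of a list $S$ of $m$ items and a combination $c$ of $m$ vectors $\psi(v)$, and it represents the function $F_S(w)+\gamma\ip c{\psi(w)}$. Elements of $\cH$ are never formed, since their inner products can be evaluated from $Q$ and $Q^+$.

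\begin{algorithm}[h]
\caption{Frequent Ridges (\texttt{FR})}\label{alg:det}
\begin{algorithmic}[1]
\STATE Input: size $m$, surrogate $Q$.
\FOR{each item of the stream}
\STATE Add it to a buffer. If the buffer $S$ has $m$ items, turn it into the level-$0$ summary $(S,0)$.
\WHILE{two summaries $(S_1,c_1)$ and $(S_2,c_2)$ have the same level $j$}
\STATE\label{line:halve} Form $S$ by taking the $i$-th item of either $S_1$ or $S_2$, for each $i\le m$, so that $\xi=\frac12(f_{S_1}+f_{S_2})-f_S$ and $\zeta=\frac12(e_{S_1}+e_{S_2})-e_S$ satisfy
\[
\|\xi\|^2\le3/m,\qquad\|\zeta\|_\infty\le6\delta/\sqrt m,\qquad\ip{\xi}{c_1+c_2}\le0 .
\]
\STATE Let $(c,\rho)=\Shrink\big(\frac12(c_1+c_2)+\xi,\ m\big)$.
\STATE Replace the two summaries by $(S,c)$ at level $j+1$.
\ENDWHILE
\ENDFOR
\STATE Output the average $\hat F$ of the summaries and the buffer, weighted by their numbers of items.
\end{algorithmic}
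\end{algorithm}

\begin{theorem}\label{thm:det}
On any stream of $n\ge m$ items, with $L=\log_2(2n/m)$, Alg.~\ref{alg:det} is well defined, stores $O(mL)$ vectors and scalars, and guarantees
\[
\|F-\hat F\|_\infty\le6L\,\Delta_m(Q).
\]
\end{theorem}
\begin{proof}
Deferred to Sec.~\ref{app:det}.
\end{proof}

For moment tensors of any order, this maintains an approximation of rank $O(\eps^{-1}\log^2n)$ and spectral error $\eps$. Thm.~\ref{thm:det} bounds the stored state and treats the optimization steps as exact. It makes no claim about time, and even best rank-one tensor approximation is NP-hard \cite{hl}.

To obtain polynomial time we store the correction as a linear sketch. Let $Q$ have degree at most $P\ge1$ and set $k=16Pm$. Take independent matrices $A_1\in\R^{k\times d}$ and $A_2,\dots,A_P\in\R^{k\times kd}$, each with $4$-wise independent uniform entries in $\{\pm k^{-1/2}\}$. Each is generated from a seed of $O(\log kd)$ bits \cite{ams}. Define
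\[
\Pi_1=A_1,\qquad\Pi_p=A_p(\Pi_{p-1}\otimes I_d).
\]
Then $\Pi_px^{\otimes p}=A_p\big((\Pi_{p-1}x^{\otimes(p-1)})\otimes x\big)$ is computable in polynomial time and $O(k+d)$ workspace.

\begin{algorithm}[h]
\caption{Randomized Frequent Ridges (\texttt{R-FR})}\label{alg:rand}
\begin{algorithmic}[1]
\STATE Input: size $m$, surrogate $Q$ of degree at most $P$. Let $K$ be the least odd integer with $K\ge 8\ln\big(6P(9Pm)^d\big)$.
\STATE Draw $K$ independent copies $(\Pi_{r,p})_{p\le P}$, $r\le K$, of the maps above.
\STATE Over the stream, maintain a list $S$ of $m$ independent uniform samples and all sums $\sum_iy_i\Pi_{r,p}x_i^{\otimes p}$.
\STATE Compute $\Pi_{r,p}h_p$ by linearity, where $h_p=\frac1n\sum_iy_ix_i^{\otimes p}-\frac1m\sum_{(x,y)\in S}yx^{\otimes p}$.
\STATE On query $w$, round each coordinate toward zero to a multiple of $1/(Pm\sqrt d)$, giving $\hat w$, and return
\[
\hat F(w)=F_S(w)+\sum_{p\le P}a_p\operatorname*{median}_{r\le K}\,\ip{\Pi_{r,p}h_p}{\Pi_{r,p}\hat w^{\otimes p}} .
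\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rand}
On any fixed stream, Alg.~\ref{alg:rand} satisfies $\|F-\hat F\|_\infty\le24\Delta_m(Q)$ with probability at least $2/3$. It stores $O(mdP^2\log(2Pm))$ numbers, including its seeds. Updates and queries take time polynomial in $m,d,P$, with $m$ evaluations of $\phi$ per query. At the cost of an additional error $2\Delta_m(Q)$, each number needs only $O(P\log(2Pmd)+\log n)$ bits.
\end{theorem}
\begin{proof}
Deferred to Sec.~\ref{app:rand}.
\end{proof}

With Thm.~\ref{thm:lens}, this gives a sketch of $\tilde O(d/\eps)$ bits whenever $\phi$ is holomorphic near the closed unit disc.

\subsection{Analyticity Is Necessary}\label{sec:lower}

For $t\in(-1,1)$, let $\rad(t)$ be the radius of convergence of the Taylor series of $\phi$ at $t$ if $\phi$ is analytic at $t$, and $0$ otherwise.

\begin{theorem}\label{thm:lower}
The following statements hold for $E_m$ and $\alpha$, and also for $\bar E_m$ and $\bar\alpha$.
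\begin{enumerate}
\item[(a)] $E_m(\phi)=\Omega(1/m)$, so $\alpha(\phi)\le1$.
\item[(b)] $\displaystyle\alpha(\phi)\le\frac12+\frac{\sqrt3\,\rad(t)}{1-|t|}$ for every $t\in(-1,1)$.
\item[(c)] If $\rad(0)<1$, then $\alpha(\phi)<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Sec.~\ref{app:lower}.
\end{proof}

The proof for $E_m$ applies to every function of $m$ linear forms. It therefore covers networks of any depth whose first layer has width $m$. Combining the upper and lower bounds gives the classification.

\begin{corollary}\label{cor:class}
Suppose $\phi$ is analytic at the two endpoints $\pm1$. Then $1/2\le\alpha(\phi)\le1$, and
\begin{align*}
\alpha(\phi)>1/2&\iff\phi\text{ is analytic on }[-1,1],\\
\alpha(\phi)=1&\iff\phi\text{ extends holomorphically from $(-1,1)$ to the open unit disc}.
\end{align*}
The same holds for $\bar\alpha(\phi)$. The implications from left to right need no assumption at the endpoints.
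\end{corollary}
\begin{proof}
Deferred to Sec.~\ref{app:class}.
\end{proof}

\section{Examples}

We apply the results to $\phi(t)=\sigma(Rt)-\sigma(0)$. Each statement about $\alpha$ also holds for $\bar\alpha$.

\paragraph{Entire functions.}
For the exponential, the cosine, erf and GELU, take $Q=\phi$ in Thm.~\ref{thm:offline}. With Thm.~\ref{thm:lower}(a) we get $E_m=\Theta(1/m)$ for every fixed $R$.

\paragraph{Logistic loss and sigmoid.}
Here $\phi$ is holomorphic for $|\Imag z|<\pi/R$ and singular at $\pm i\pi/R$. So $E_m=\Theta(1/m)$ for $R<\pi$, and $\alpha=1$ if and only if $R\le\pi$. For $R>\pi$, Thm.~\ref{thm:lens} applies to every $\beta<2\arctan(\pi/R)$, and
\begin{equation}\label{eq:logistic}
\frac12+\frac2\pi\arctan\frac\pi R\ \le\ \alpha\ \le\ \frac12+\frac{\sqrt3\,\pi}R .
\end{equation}
The gain over sampling is thus $\Theta(1/R)$ in the exponent. For $\tanh$, replace $R$ by $2R$.

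\paragraph{Piecewise definitions.}
The squared hinge loss, the Huber loss and $\mathrm{ReLU}^k$ for $k\ge2$ have $\alpha=1/2$ as soon as a breakpoint lies in $(-R,R)$. The same is true if the pieces are joined in a $C^\infty$ but non-analytic way.

\section{Discussion}

Lem.~\ref{lem:shrink} uses only that $\psi$ is a continuous map from a compact set into the unit ball of a Hilbert space. It therefore applies to other positive definite kernels. For example, on any compact set containing the data, a Gaussian kernel density with kernel height one is within $3\sqrt2/m$ of a signed combination of $m$ such Gaussians, for every bandwidth and dimension.

Our results have several limits. We locate the two thresholds but do not determine the exponent between them: for large $R$, the gains on the two sides of \eqref{eq:logistic} differ by a factor of about $2.7$. We do not fully classify functions that are singular at $\pm1$. The outer weights are bounded in the second part of Thm.~\ref{thm:offline}, but not in Thm.~\ref{thm:lens}. Finally, our polynomial-time sketch is a data structure and not a narrow network.

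\section{Conclusion}

The $1/m$ rate of FD extends from covariance matrices to all moment tensors and all absolutely summable power series. Some dimension-free improvement over sampling holds for every analytic loss, and no amount of differentiability can replace analyticity. It remains open whether the tensors of Cor.~\ref{cor:tensor} can be found in polynomial time from a given decomposition of $T$, and whether a deterministic one-pass sketch needs the factor $\log^2n$.

\appendix

\section{Proof details}

\paragraph{Notation.}
For a distribution of $(x,y)$, let $f$ and $e$ be the expectations corresponding to $f_S$ and $e_S$, so that $F(w)=\gamma\ip f{\psi(w)}+e(w)$. Let $\sigma_i$ be independent uniform signs. The maps $t\mapsto y_i(\phi-Q)(t)$ are $\delta$-Lipschitz and vanish at $0$. So for any fixed $m$ pairs, the contraction principle \cite[Thm.~4.12]{lt} gives
\begin{equation}\label{eq:rad}
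\E\sup_{w\in\B}\Big|\frac1m\sum_i\sigma_iy_i(\phi-Q)(\ip{x_i}w)\Big|\le2\delta\,\E\Big\|\frac1m\sum_i\sigma_ix_i\Big\|\le\frac{2\delta}{\sqrt m}.
\end{equation}
If $S$ consists of $m$ independent samples, symmetrization and a variance computation give
\begin{equation}\label{eq:sample}
\E\|e-e_S\|_\infty\le\frac{4\delta}{\sqrt m},\qquad\E\|f-f_S\|^2\le\frac1m .
\end{equation}
Taking $Q=0$ shows that every $F\in\cF_d(\phi)$ is within $O(1/\sqrt n)$ of an average \eqref{eq:F} of $n$ terms.

\subsection{Proof of Lem.~\ref{lem:shrink}}\label{app:shrink}

\begin{proof}
A minimizer exists because the objective is continuous, $\B$ is compact, and the penalty is coercive in $b$. Let $r=h-c$. If $b_j\ne0$, the derivative in $b_j$ vanishes, so
\begin{equation}\label{eq:kkt}
\ip r{\psi(v_j)}=\rho\sgn b_j .
\end{equation}
Hence $\ip rc=\rho\|b\|_1=m\rho^2$, and $\|h\|^2=\|c\|^2+2m\rho^2+\|r\|^2$. This is the second inequality.

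For the first, fix $w\in\B$ and write $\ip r{\psi(w)}=s\mu$ with $s=\pm1$ and $\mu\ge0$. Let $j$ minimize $|b_j|$ and put $\theta=|b_j|\le\rho$. If $\theta=0$, replace $(b_j,v_j)$ by $(su,w)$ for a small $u>0$. The objective changes by $-2u\mu+2u\rho+O(u^2)$, so $\mu\le\rho$. If $\theta>0$, replace $(b_j,v_j)$ by $(s\theta,w)$. The penalty is unchanged, and $c$ moves by $\theta\big(s\psi(w)-\sgn(b_j)\psi(v_j)\big)$. By \eqref{eq:kkt}, the objective changes by at most $-2\theta(\mu-\rho)+4\theta^2$. Optimality gives $\mu\le\rho+2\theta\le3\rho$.

Finally, let $h=\E[y\psi(x)]$. Draw $m$ independent samples and take $(b_j,v_j)=(y_j/m,x_j)$. The expected objective is at most $1/m+1/m$. The minimizer therefore has $\|b\|_1^2/m\le2/m$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:offline}}\label{app:offline}

\begin{proof}
Let $S$ be $m$ independent samples and apply \Shrink{} to $h=f-f_S$. Lem.~\ref{lem:shrink} gives $\|h-c\|_\vee\le3\|h\|/\sqrt{2m}$. By \eqref{eq:split},
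\[
F(w)-F_S(w)-\sum_jb_jQ^+(\ip{v_j}w)=\gamma\ip{h-c}{\psi(w)}+e(w)-e_S(w).
\]
The error is thus at most $3\gamma\|h\|/\sqrt{2m}+\|e-e_S\|_\infty$. By \eqref{eq:sample} this bound has expectation at most $4\Delta_m(Q)$, so some $S$ achieves it.

If all $a_p\ge0$, take $Q=\phi$. Then $Q^+=\phi$, $\gamma=\phi(1)$ and $f=\E[y\psi(x)]$. Apply \Shrink{} to $f$ itself. Lem.~\ref{lem:shrink} gives $\|b\|_1\le\sqrt2$ and error at most $3\gamma\rho\le3\sqrt2\,\gamma/m$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:lens}}\label{app:lens}

\begin{proof}
Constants $C$ depend only on $\phi$ and $\beta$. By compactness, $\phi$ is holomorphic near $r\cL_\beta$ for some $r>1$. So $g(u)=\phi'(r\tanh(u/2))$ is holomorphic and bounded on the closed strip $|\Imag u|\le\beta$. Set $\Lambda=(\ln m)/\pi$ and
\[
\chi(s)=\frac{\sin\Lambda s}{\pi s}\,e^{-s^2},\qquad G(u)=\int_\R g(s)\chi(u-s)\,ds .
\]
The function $G$ is entire and real on $\R$. The Gaussian factor justifies the contour shifts below.

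\emph{Growth.} Let $|\Imag u|\le\pi/2$. Move the contour to the horizontal line in the strip that is nearest to $u$, so that $|\Imag(u-s)|\le\pi/2-\beta$. Since $|\chi(z)|\le\Lambda\exp\big(\Lambda|\Imag z|+(\Imag z)^2-(\Real z)^2\big)$,
\[
|G(u)|\le M:=C\Lambda e^{\Lambda(\pi/2-\beta)}=C\Lambda\,m^{1/2-\beta/\pi}.
\]

\emph{Accuracy.} For real $u$, use that $\chi$ is even and move the contour down to get
\[
G(u)=\frac1{2\pi i}\int_{\Imag s=-\beta}g(u+s)\,e^{-s^2}\,\frac{e^{i\Lambda s}-e^{-i\Lambda s}}s\,ds .
\]
The term with $e^{-i\Lambda s}$ is at most $Ce^{-\Lambda\beta}$ in modulus. Move the term with $e^{i\Lambda s}$ to $\Imag s=\beta$. The pole at $0$ contributes $g(u)$, and the new integral is again at most $Ce^{-\Lambda\beta}$. Hence $|G(u)-g(u)|\le Cm^{-\beta/\pi}$.

\emph{The surrogate.} The map $z\mapsto2\operatorname{artanh}(z/r)$ sends the disc $|z|<r$ onto the strip $|\Imag u|<\pi/2$. So $G(2\operatorname{artanh}(z/r))$ is holomorphic and bounded by $M$ on this disc, and it is within $Cm^{-\beta/\pi}$ of $\phi'$ on $[-1,1]$. Its $p$-th Taylor coefficient is real and at most $Mr^{-p}$ in modulus. Truncating the series at degree $O(\log m)$ changes it by at most $m^{-\beta/\pi}$ on $[-1,1]$. Let $Q$ be the antiderivative of the truncation with $Q(0)=0$. Then $\gamma\le CM$ and $\delta\le Cm^{-\beta/\pi}$, which gives the bound on $\Delta_m(Q)$.

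\emph{Neurons.} If $\phi$ is a polynomial, use $Q=\phi$ instead. Let $P$ be the degree of $Q$. In either case none of the analytic functions $\phi,\phi',\dots,\phi^{(P)}$ is identically zero, so all are nonzero at some $\theta\in(-1,1)$. For $p\le P$, uniformly in $t\in[-1,1]$,
\[
u^{-p}\sum_{i=0}^p(-1)^{p-i}\binom pi\phi(\theta+iut)\longrightarrow\phi^{(p)}(\theta)\,t^p\qquad\text{as }u\to0 .
\]
Thus each $Q^+(\ip{v_j}w)$ in Thm.~\ref{thm:offline} is approximated arbitrarily well by $P+1$ neurons. Including $F_S$, we use $m(P+2)$ neurons.
\end{proof}

\subsection{Proof details for Sec.~\ref{sec:stream}}

\subsubsection{Proof of Thm.~\ref{thm:det}}\label{app:det}

\begin{proof}
We first check that line~\ref{line:halve} is feasible. Make the $m$ choices independently and uniformly. Then $\xi$ is a sum of $m$ randomly signed vectors of norm at most $1/m$, so $\E\|\xi\|^2\le1/m$. By \eqref{eq:rad}, applied to $S_1$ and to $S_2$, we have $\E\|\zeta\|_\infty\le2\delta/\sqrt m$. By Markov's inequality the first two conditions hold together with probability at least $1/3$. Reversing all choices negates $\xi$ and $\zeta$, so the third condition can be met as well.

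There are at most $L$ levels, and between items there is at most one summary per level. This gives the memory bound.

Index the merges by $\mathsf v$. Let $n_{\mathsf v}$ be the number of items in the merged summary, and $(c_{\mathsf v},\rho_{\mathsf v})$ the output of \Shrink. Each item takes part in at most $L$ merges, so $\sum_{\mathsf v}n_{\mathsf v}\le nL$. At a merge, let $h=\frac12(c_1+c_2)+\xi$. By \eqref{eq:split}, the average of the two old functions minus the new function is
\[
\gamma\ip{h-c_{\mathsf v}}{\psi(w)}+\zeta(w).
\]
The buffer and the level-$0$ summaries are exact. Hence Lem.~\ref{lem:shrink} gives
\begin{equation}\label{eq:total}
n\|F-\hat F\|_\infty\le3\gamma\sum_{\mathsf v}n_{\mathsf v}\rho_{\mathsf v}+\frac{6\delta nL}{\sqrt m}.
\end{equation}
It remains to bound the total shrinkage. By Lem.~\ref{lem:shrink}, line~\ref{line:halve} and convexity,
\[
\|c_{\mathsf v}\|^2+2m\rho_{\mathsf v}^2\le\|h\|^2\le\tfrac12\|c_1\|^2+\tfrac12\|c_2\|^2+3/m .
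\]
Multiply by $n_{\mathsf v}$ and sum over the merges. The two inputs of a merge have $n_{\mathsf v}/2$ items each, every summary is an input at most once, and $c=0$ at level $0$. The squared norms therefore telescope, leaving $2m\sum_{\mathsf v}n_{\mathsf v}\rho_{\mathsf v}^2\le3nL/m$. By Cauchy--Schwarz, $\sum_{\mathsf v}n_{\mathsf v}\rho_{\mathsf v}\le\sqrt{3/2}\;nL/m$. Substituting in \eqref{eq:total} proves the theorem.
\end{proof}

\subsubsection{Proof of Thm.~\ref{thm:rand}}\label{app:rand}

The following variance bound is of the type proved in \cite{ahle}. We include the argument.

\begin{lemma}\label{lem:var}
For $p\le P$ and $X,Y\in(\R^d)^{\otimes p}$, the variable $\ip{\Pi_pX}{\Pi_pY}$ has mean $\ip XY$ and variance at most $\|X\|^2\|Y\|^2/(4m)$.
\end{lemma}
\begin{proof}
The map $\Pi_p$ is a composition of $p$ independent maps of the form $A\otimes I$. Consider one of them, and view its inputs as matrices $X,Y$ on which $A$ acts from the left. With $Z=YX^\top$ we have $\ip{AX}{AY}=\operatorname{tr}(A^\top AZ)$. By $4$-wise independence, this has mean $\ip XY$ and variance
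\[
\frac1k\sum_{i<j}(Z_{ij}+Z_{ji})^2\le\frac2k\|X\|^2\|Y\|^2 .
\]
The case $X=Y$ and Cauchy--Schwarz give $\E\|AX\|^2\|AY\|^2\le(1+2/k)\|X\|^2\|Y\|^2$. Along the composition the inner products form a martingale, so the variances of the increments add. The total is at most $\|X\|^2\|Y\|^2$ times
\[
\sum_{j<p}\frac2k\Big(1+\frac2k\Big)^j=\Big(1+\frac2k\Big)^p-1\le\frac{4P}k=\frac1{4m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:rand}]
Condition on $S$, which is independent of the maps $\Pi_{r,p}$. The rounded queries lie on a grid in $\B$. The grid cells centered at them are disjoint and lie in $2\B$, whose volume is at most $(2\sqrt{2\pi e/d})^d$. So there are at most $(9Pm)^d$ rounded queries.

Fix $p$ and $\hat w$. By Lem.~\ref{lem:var} and Chebyshev's inequality, each of the $K$ estimates is within $\|h_p\|/\sqrt m$ of $\ip{h_p}{\hat w^{\otimes p}}$ with probability at least $3/4$. By Hoeffding's inequality the median fails with probability at most $e^{-K/8}$. So all medians succeed with probability at least $5/6$. Also $\|w^{\otimes p}-\hat w^{\otimes p}\|\le p\|w-\hat w\|\le1/m$. When all medians succeed,
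\[
\|F-\hat F\|_\infty\le\frac2{\sqrt m}\sum_p|a_p|\,\|h_p\|+\|e-e_S\|_\infty .
\]
Since $\E\|h_p\|\le1/\sqrt m$, the right side has expectation at most $4\Delta_m(Q)$ by \eqref{eq:sample}. It exceeds $24\Delta_m(Q)$ with probability at most $1/6$.

The algorithm stores $m$ items, $KPk$ counters and $KP$ seeds, as claimed. To bound the precision, round each $x_i$ like a query and round each $y_i$ toward zero to a multiple of $1/(Pm)$. As $\phi$ is $(P\gamma+\delta)$-Lipschitz and vanishes at $0$, this changes $F$ by at most $2\Delta_m(Q)$. Each counter is then a known multiple of an integer of magnitude at most $n(2Pmd)^{O(P)}$.
\end{proof}

\subsection{Proof details for Sec.~\ref{sec:lower}}

We use the following standard facts \cite[Ch.~2]{ah}. Let $D\ge3$ and let $\omega$ be uniform on the sphere $S^{D-1}$. For $k\ge1$, the spherical harmonics of degree $k$ form a space of dimension
\[
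N=N_{k,D}\ge\max\Big\{D,\binom{k+D-2}k\Big\},\qquad\text{with }N_{1,D}=D .
\]
Let $Y:S^{D-1}\to\R^N$ list an orthonormal basis of this space, divided by $\sqrt N$. Then $\|Y\|\equiv1$ and $\E\,Y(\omega)Y(\omega)^\top=I/N$. For a unit vector $u$, the variable $t=\ip\omega u$ has density proportional to $(1-t^2)^{(D-3)/2}$. Its orthogonal polynomials $P_k$, normalized by $P_k(1)=1$, satisfy $\E P_k(t)^2=1/N_{k,D}$. For continuous $g$, the Funk--Hecke formula states that
\begin{equation}\label{eq:fh}
\E\big[g(\ip\omega u)Y(\omega)\big]=\lambda_{k,D}\,Y(u),\qquad\text{where }\lambda_{k,D}=\E[g(t)P_k(t)].
\end{equation}
We show that good compression forces these eigenvalues to decay, and that decay in all dimensions forces analyticity.

\subsubsection{From compression to eigenvalues}

\begin{lemma}\label{lem:eig}
Let $\tau,\eta>0$ satisfy $|t_0|+\tau+\eta\le1$, and let $g(t)=\phi'(t_0+\tau t)$. Suppose $k\ge1$ and $N=N_{k,D}\ge32$, and put $m=\lfloor N/32\rfloor$. Then
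\[
\eta\,|\lambda_{k,D}|\le3\min\{E_m(\phi),\bar E_m(\phi)\}+H\eta^2/N .
\]
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_{k,D}$. Fix any $d\ge256m$ and let $d'=d-D-1$. Since $D\le N\le64m$, we have $d'\ge d/2\ge2N$. For $U\in\R^{d'\times N}$ with orthonormal columns, consider the data and queries
\[
x=\big(\sgn(t_0)\sqrt{|t_0|},\ \sqrt\tau\,\omega,\ \sqrt\eta\,UY(\omega)\big),\quad y=1,\qquad
w(u,v)=\big(\sqrt{|t_0|},\ \sqrt\tau\,u,\ \sqrt\eta\,v\big),
\]
where $\|u\|=1$ and $\|v\|\le1$. All these vectors lie in $\B$. The resulting function is
\[
F_U(w(u,v))=\E\,\phi\big(t_0+\tau\ip\omega u+\eta\ip{UY(\omega)}v\big).
\]
Its value $F_0$ at $v=0$ depends on neither $u$ nor $U$. Expand $\phi$ to first order in the last summand. By \eqref{eq:fh} and $\E\ip{UY(\omega)}v^2\le1/N$,
\begin{equation}\label{eq:hard}
\big|F_U(w(u,v))-F_0-\eta\lambda\ip{UY(u)}v\big|\le\frac{H\eta^2}{2N}.
\end{equation}

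\emph{Width.} Let $G$ be any function of $m$ linear forms. Let $V\subset\R^{d'}$ be the span of the last blocks of these forms. Over uniform $u$, the projection of the unit vector $UY(u)$ on $V$ has mean square at most $m/N\le1/32$. So there are $u$ and a unit $v\perp V$ with $\ip{UY(u)}v\ge\sqrt{31/32}$. Since $G(w(u,v))=G(w(u,0))$, \eqref{eq:hard} gives
\[
2\|F_U-G\|_\infty\ge\sqrt{31/32}\;\eta|\lambda|-\frac{H\eta^2}{2N}.
\]
This proves the bound for $E_m$.

\emph{Memory.} Fix $U'$ and draw $U$ uniformly, one column at a time. Given its predecessors, each column $U_j$ is uniform on the unit sphere of a subspace of dimension at least $d'/2$. Hence the conditional expectation of $e^{s\ip{U_j}{U'_j}}$ is at most $e^{s^2/d'}$. Taking $s=d'/4$,
\[
\Pr\big[\|U-U'\|_F^2<N\big]=\Pr\big[\ip U{U'}>N/2\big]\le e^{-Nd'/16}\le e^{-md}.
\]
A maximal family with pairwise distances $\|U-U'\|_F\ge\sqrt N$ therefore has at least $e^{md}$ members. For two distinct members, $\|(U-U')Y(u)\|^2$ has mean at least $1$ over $u$. Choosing $u$ and $v$ accordingly in \eqref{eq:hard},
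\[
\|F_U-F_{U'}\|_\infty\ge\eta|\lambda|-H\eta^2/N .
\]
Replace each $F_U$ by a finite data set that approximates it arbitrarily well. Given a sketch of $md$ bits with error $\eps$, fix its randomness so that it succeeds on at least $2/3$ of the family. As $\frac23e^{md}>2^{md}$, two of these members share an encoding. Thus $2\eps\ge\eta|\lambda|-H\eta^2/N$, which proves the bound for $\bar E_m$.
\end{proof}

\subsubsection{From eigenvalues to analyticity}

\begin{lemma}\label{lem:analytic}
Let $g$ be continuous on $[-1,1]$ and let $\alpha>1/2$. Suppose $|\lambda_{k,D}|\le CN_{k,D}^{-\alpha}$ for all $k\ge1$ and $D\ge32$. Let $0<\kappa<\alpha-1/2$, and suppose that $r,s>0$ and an integer $\ell\ge1$ satisfy
\begin{equation}\label{eq:cond}
\ln(1+s)+\frac{(\ell+2)r^2}s<2\kappa\ln(e\ell).
\end{equation}
Then $g$ agrees near $0$ with a function holomorphic on the disc $|z|<r$.
\end{lemma}
\begin{proof}
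Throughout, $n$ is large, and $\lesssim$ hides factors polynomial in $n$. For $\nu\ge0$ write $\|q\|_\nu^2=\int_{-1}^1q(t)^2(1-t^2)^\nu dt$. We let the dimension grow with the degree: set $D_n=\ell n+2$ and $\nu_n=(D_n-3)/2$. Let $g_n$ be the best approximation to $g$ in $\|\cdot\|_{\nu_n}$ by a polynomial of degree less than $n$.

\emph{The approximations converge geometrically.} The weight has total mass at most $2$, so Parseval's identity gives
\[
\|g-g_n\|_{\nu_n}^2\le2\sum_{k\ge n}N_{k,D_n}\lambda_{k,D_n}^2\le2C^2\sum_{k\ge n}N_{k,D_n}^{-2\kappa-\theta},\qquad\theta=2\alpha-1-2\kappa>0 .
\]
For $k\ge n$, the entropy bound on binomial coefficients and $(1+1/\ell)^{\ell+1}\ge e$ give
\[
N_{k,D_n}\ge\binom{(\ell+1)n}n\ge\frac{\big((\ell+1)^{\ell+1}/\ell^\ell\big)^n}{(\ell+1)n+1}\ge\frac{(e\ell)^n}{(\ell+1)n+1}.
\]
Once $\ell n\ge j_0:=\lceil2/\theta\rceil$, we also have $N_{k,D_n}\ge k^{j_0}/j_0!$. So $\sum_{k\ge n}N_{k,D_n}^{-\theta}$ is bounded uniformly in $n$, and
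\begin{equation}\label{eq:geo}
\|g-g_n\|_{\nu_n}\lesssim(e\ell)^{-\kappa n}.
\end{equation}
The weights decrease with $n$. Therefore $q_n=g_n-g_{n-1}$ also satisfies $\|q_n\|_{\nu_n}\lesssim(e\ell)^{-\kappa n}$.

\emph{The increments are small on the disc.} The orthogonal polynomial $P_k$ of the weight $(1-t^2)^\nu$ solves
\[
-\big((1-t^2)^{\nu+1}P_k'\big)'=k(k+2\nu+1)(1-t^2)^\nu P_k .
\]
Expanding in these polynomials and integrating by parts shows that $\|q'\|_{\nu+1}^2\le k(k+2\nu+1)\|q\|_\nu^2$ whenever $\deg q\le k$. Apply this to $q_n^{(i)}$ with $k=n-i$ and $\nu=\nu_n+i$. The factor is $(n-i)(n+i+\ell n)\le(n-i)(\ell+2)n$. Thus, for $0\le j\le n$,
\[
\|q_n^{(j)}\|_{\nu_n+j}^2\le j!\binom nj\big((\ell+2)n\big)^j\,\|q_n\|_{\nu_n}^2 .
\]
By its Legendre expansion, a polynomial $q$ of degree at most $n$ satisfies $q(0)^2\le\frac12n(n+1)^2\int_{-1/n}^{1/n}q^2$. On $[-1/n,1/n]$ the weight $(1-t^2)^{\nu_n+j}$ is at least $1/2$ for large $n$. So $|q_n^{(j)}(0)|\lesssim\|q_n^{(j)}\|_{\nu_n+j}$, uniformly in $j$. For complex $|z|\le r$, Taylor's formula and Cauchy--Schwarz now give
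\begin{align*}
|q_n(z)|&\lesssim\|q_n\|_{\nu_n}\sum_{j=0}^n\sqrt{\binom njs^j}\;\sqrt{\frac1{j!}\Big(\frac{(\ell+2)nr^2}s\Big)^j}\\
&\lesssim(e\ell)^{-\kappa n}\,(1+s)^{n/2}\exp\Big(\frac{(\ell+2)nr^2}{2s}\Big).
\end{align*}
By \eqref{eq:cond} this decays geometrically. Hence $g_n$ converges uniformly on $|z|\le r$, and the limit is holomorphic in the interior.

\emph{The limit is $g$.} Choose $u\in(0,\min\{r,1\})$ so small that $(1-u^2)^{-\ell/2}<(e\ell)^{2\kappa}$. By \eqref{eq:geo},
\[
\int_{-u}^u(g-g_n)^2\le(1-u^2)^{-\nu_n}\|g-g_n\|_{\nu_n}^2\longrightarrow0 .
\]
So the limit equals $g$ on $[-u,u]$.
\end{proof}

\subsubsection{Proof of Thm.~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We use $E_m$ only through Lem.~\ref{lem:eig}, so the same argument applies to $\bar E_m$.

(a) Since $\phi'$ is Lipschitz and not constant, $\phi''(t_0)$ exists and is nonzero at some $t_0\in(-1,1)$. Let $\tau=(1-|t_0|)/2$ and $\eta=\tau|\phi''(t_0)|/(2H)\le\tau$. Apply Lem.~\ref{lem:eig} with $k=1$ and $N=D=32m$. Write $g(t)=g(0)+g'(0)t+t\,\vartheta(t)$, where $\vartheta$ is bounded and tends to $0$ at $0$. We have $P_1(t)=t$, $\E t=0$, $\E t^2=1/D$ and $\E t^4\le3/D^2$. By Cauchy--Schwarz, $|D\lambda_{1,D}-g'(0)|\le(3\,\E\vartheta(t)^2)^{1/2}\to0$. As $|g'(0)|=2H\eta$, the lemma gives $3E_m\ge(H\eta^2-o(1))/(32m)$.

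For (b) and (c), suppose $E_m=O(m^{-\alpha})$ for some $\alpha\in(1/2,1]$. Fix $t_0\in(-1,1)$ and $0<\tau<1-|t_0|$, and let $\eta=1-|t_0|-\tau$. Lem.~\ref{lem:eig} gives $|\lambda_{k,D}|\le CN_{k,D}^{-\alpha}$ for $g(t)=\phi'(t_0+\tau t)$, with $C$ independent of $k\ge1$ and $D\ge32$. By Lem.~\ref{lem:analytic}, $\rad(t_0)\ge\tau r$ whenever \eqref{eq:cond} holds with $0<\kappa<\alpha-1/2$.

(b) We may assume $\alpha(\phi)>1/2$. With $\ell=1$ and $s=\kappa$, condition \eqref{eq:cond} holds for every $r<\kappa/\sqrt3$. Letting $\kappa\to\alpha(\phi)-1/2$ and $\tau\to1-|t_0|$ gives $\rad(t_0)\ge(1-|t_0|)(\alpha(\phi)-1/2)/\sqrt3$.

(c) Suppose $\alpha(\phi)=1$, and fix $r<1$. Choose $\ell\ge2$ with $(\ell+2)r^2<\ell-1$ and take $s=\ell-1$. The left side of \eqref{eq:cond} is then less than $\ln(e\ell)$, so \eqref{eq:cond} holds for $\kappa$ close to $1/2$. Taking $t_0=0$ and $r,\tau\to1$ gives $\rad(0)\ge1$.
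\end{proof}

\subsubsection{Proof of Cor.~\ref{cor:class}}\label{app:class}

\begin{proof}
Suppose there are surrogates of degree $O(\log m)$ with $\Delta_m(Q)=O(m^{-a}\log m)$, where $a\le1$. Then $\alpha(\phi)\ge a$ by Thm.~\ref{thm:offline}. For $\bar\alpha$, first replace the data by $m^2$ items, which costs $O(1/m)$ by \eqref{eq:sample}. Thm.~\ref{thm:rand} then gives a sketch of $md\log^{O(1)}(md)$ bits. In dimension $d=256m'$ this fits in $m'd$ bits with $m=m'/\log^{O(1)}m'$. So $\bar\alpha(\phi)\ge a$ as well.

The surrogate $Q=0$ gives $a=1/2$, and Thm.~\ref{thm:lower}(a) bounds both exponents by $1$. If $\phi$ is analytic on $[-1,1]$, it is holomorphic near some lens $\cL_\beta$, and Thm.~\ref{thm:lens} gives $a=1/2+\beta/\pi$. If $\phi$ extends to the open unit disc and is analytic at $\pm1$, this holds for every $\beta<\pi/2$, so both exponents equal $1$.

Conversely, if either exponent exceeds $1/2$, Thm.~\ref{thm:lower}(b) shows that $\phi$ is analytic on $(-1,1)$. If that exponent equals $1$, part (c) shows that the Taylor series at $0$ converges on the open unit disc. By the identity theorem it agrees with $\phi$ on $(-1,1)$.
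\end{proof}

\end{document}
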